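\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amssymb, bm, amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Convergence of Multi-Cell Over-the-Air Federated Learning via a Single Convex Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-cell over-the-air federated learning (FL), noise, fading, and interference corrupt both the broadcast model and the aggregated gradient.
Wang, Zhou, Shi, and Zhuang bounded the resulting time-average squared gradient norm by an initial gap plus an error-induced gap.
Existing proofs of such bounds expand the smoothness inequality and treat the resulting terms one at a time.
In this paper, we keep that inequality in the form of a square.
Apart from the uplink error, the vector inside the square is a convex combination of the true gradient and the gradient errors of the devices.
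One application of Jensen's inequality therefore handles the learning rate and the device average together, and gives the bound with its original constants.
We also make explicit the averaging convention on which the theorem rests, show that it cannot be dropped, and give the bound that the same proof yields without it.
\end{abstract}

\section{Introduction}

Over-the-air computation (AirComp) lets a base station (BS) collect the sum of many local gradients in one transmission, which makes it attractive for federated learning (FL) \cite{yang}.
The price is analog distortion.
The authors in \cite{wang} study a network in which each cell trains its own model and the cells interfere in both the downlink and the uplink.
Their main result \cite[Theorem 1]{wang} bounds the time-average squared gradient norm for smooth, possibly nonconvex, losses.
In this bound, the downlink error is weighted by $L^2$ and the uplink error by $L\eta$, where $L$ is the smoothness constant and $\eta$ is the learning rate.
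These two terms form the objective of their interference management scheme.

The theorem belongs to the literature on gradient descent with errors.
For $\eta = 1/L$, the authors in \cite[Eq. (2.3)]{friedlander} bound the change of the loss in one step by a difference of two squared norms.
The authors in \cite[Lemma 2]{ajalloeian} allow smaller learning rates and distinguish bias from zero-mean noise, and the same distinction is studied for AirComp in \cite{cao}.
The closest result to that of \cite{wang} is \cite[Theorem 1]{upadhyay}, which has the same constants for a single device with noisy downlink and uplink.
Its proof is based on the polarization identity.
With an additional Jensen step over the devices, it gives the simplest earlier proof of \cite[Theorem 1]{wang} that we know.

\subsection{Motivations}

The proofs in \cite{wang} and \cite{upadhyay} first split the smoothness bound into a linear and a quadratic part.
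Each part produces its own cross term with the uplink error.
The remaining terms must then be recombined, after which one inequality exploits the small learning rate and another separates the devices.
We seek a proof in which the splitting and the recombination are both unnecessary.

\subsection{Challenges and Contributions}

The two links cannot be treated alike.
The downlink error passes through nonlinear gradient maps and thus biases the update, while the uplink error has to retain the small weight $L\eta$.
We address this as follows.
\begin{itemize}
\item
We write the noise-free part of the smoothness bound in terms of one convex combination of $K+1$ vectors, where $K$ is the number of devices.
Its weights are $1-L\eta$ and $K$ copies of $L\eta/K$, so the condition on the learning rate says precisely that they are nonnegative.
Besides the assumptions on the losses, the proof needs one vanishing cross term and one use of Jensen's inequality;
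\item
We show that this cross term is exactly the one set to zero in \cite{wang}, so that no generality is lost.
A separate example shows that the bound can fail if the averaging convention behind this step is abandoned, and a substitution in our proof gives a bound that remains valid in that case.
\end{itemize}

The individual tools are known.
The difference-of-squares form of smoothness is that of \cite{friedlander}.
Writing an error as a convex combination plus zero-mean noise is familiar from the analysis of moving-average gradient estimators, e.g., \cite[proof of Theorem 2]{ghadimi}.
Our contribution is the observation that a plain FL round has this structure, with the device average included in the same combination.

\subsection{Organization and Notations}

Section \ref{Sec:Model} recalls the model of \cite{wang}.
Section \ref{Sec:Cvg} states the theorem and compares the proofs, and Section \ref{Sec:Conc} summarizes.
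Appendix \ref{App:Proof} contains the whole proof.
Appendix \ref{App:Extra} concerns the averaging convention and is not needed for the theorem.

\textit{Notations:}
Vectors are set in bold, $\bm{1}$ is the all-ones vector, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.
The real part is written $\Re\{\cdot\}$.

\section{System Model} \label{Sec:Model}

The other cells affect a given cell only through its transmission errors.
We therefore fix an arbitrary cell $m$ and suppress its index.

\subsection{Learning Model}

The BS serves a set $\mathcal{K}$ of $K$ devices.
Device $k$ holds a local loss $F_k : \mathbb{R}^D \to \mathbb{R}$, and the cell seeks to minimize
\begin{align} \label{eq:loss}
F(\bm{w}) = \frac{1}{K} \sum_{k \in \mathcal{K}} F_k(\bm{w}).
\end{align}

\subsection{Communication Model}

Training starts from a given $\bm{w}^0$.
Round $t \in \{0, \dots, T-1\}$ turns $\bm{w}^t$ into $\bm{w}^{t+1}$ in four stages.

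\subsubsection{Downlink Model Dissemination}
The BS broadcasts $\bm{w}^t$, and device $k$ recovers $\bm{w}^t + \bm{e}_k^t$.
The error $\bm{e}_k^t \in \mathbb{R}^D$ collects the effects of noise, fading, and inter-cell interference.
Its distribution plays no role below.

\subsubsection{Local Gradient Computation}
Device $k$ evaluates
\begin{align} \label{eq:grad}
\bm{g}_k^t = \nabla F_k(\bm{w}^t + \bm{e}_k^t).
\end{align}
We write $\bm{g}^t = \frac{1}{K} \sum_{k \in \mathcal{K}} \bm{g}_k^t$ for the average.

\subsubsection{Uplink Gradient Aggregation}
Device $k$ sends the normalized symbols $\bm{s}_k^t = (\bm{g}_k^t - \bar{g}_k^t \bm{1}) / \upsilon_k^t$, where $\bar{g}_k^t$ and $\upsilon_k^t$ are the mean and standard deviation of the entries of $\bm{g}_k^t$.
The BS recovers $\bm{g}^t + \bm{u}^t$, where
\begin{align} \label{eq:u}
K \bm{u}^t = {} & \sum_{k \in \mathcal{K}} \left( \frac{|h_k^t| \sqrt{p_k^t}}{\sqrt{c^t}} - \upsilon_k^t \right) \bm{s}_k^t \notag \\
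& + \frac{1}{\sqrt{c^t}} \Bigg( \sum_{j \notin \mathcal{K}} \gamma_j^t \sqrt{p_j^t} \, \bm{s}_j^t + \Re\{\bm{z}^t\} \Bigg).
\end{align}
Here, $h_k^t$ is a channel coefficient, $p_k^t$ a transmit power, $c^t$ the receive normalizing factor, $\gamma_j^t$ the real effective gain of an interfering device, and $\bm{z}^t \sim \mathcal{CN}(\bm{0}, \sigma^2 \bm{I})$ the receiver noise.

Expectations in \cite{wang} are taken over the normalized symbols and the noise.
In this average, the symbols and noise in \eqref{eq:u} are treated as zero-mean sources, while the model, the gradients, and the coefficients in \eqref{eq:u} are regarded as already determined.
We adopt the same averaging convention, whose only consequence needed here is
\begin{align} \label{eq:convention}
\E\big[ \bm{u}^t \,\big|\, \bm{w}^t, \{\bm{e}_k^t\}_{k \in \mathcal{K}} \big] = \bm{0}.
\end{align}

\subsubsection{Global Model Update}
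With learning rate $\eta$, the BS sets
\begin{align} \label{eq:update}
\bm{w}^{t+1} = \bm{w}^t - \eta \, (\bm{g}^t + \bm{u}^t).
\end{align}

\section{Convergence Analysis} \label{Sec:Cvg}

This section states the bound and then discusses its proof and its scope.

\subsection{Convergence Bound}

The two assumptions on the losses are those of \cite{wang}.

\begin{assumption} \label{as:lower}
There is a $\bm{w}^\star$ with $F(\bm{w}) \ge F(\bm{w}^\star) > -\infty$ for all $\bm{w} \in \mathbb{R}^D$.
\end{assumption}

\begin{assumption} \label{as:smooth}
Each $F_k$ is differentiable, and $\nabla F_k$ is $L$-Lipschitz, where $L > 0$.
\end{assumption}

By \eqref{eq:loss}, $\nabla F$ is also $L$-Lipschitz.
Integrating it along a segment gives the usual smoothness inequality
\begin{align} \label{eq:smooth}
F(\bm{w} + \bm{d}) - F(\bm{w}) \le \langle \nabla F(\bm{w}), \bm{d} \rangle + \frac{L}{2} \|\bm{d}\|^2.
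\end{align}

\begin{theorem} \label{thm:main}
In the model of Section \ref{Sec:Model}, let Assumptions \ref{as:lower} and \ref{as:smooth} hold and let $0 < \eta \le 1/L$.
Then, for every $T \ge 1$,
\begin{align} \label{eq:main}
& \frac{1}{T} \sum_{t=0}^{T-1} \E\big[ \|\nabla F(\bm{w}^t)\|^2 \big]
\le \underbrace{\frac{2}{\eta T} \big( F(\bm{w}^0) - F(\bm{w}^\star) \big)}_{\text{Initial gap}} \notag \\
& \qquad + \underbrace{\frac{1}{T} \sum_{t=0}^{T-1} \E\Bigg[ \frac{L^2}{K} \sum_{k \in \mathcal{K}} \|\bm{e}_k^t\|^2 + L \eta \|\bm{u}^t\|^2 \Bigg]}_{\text{Error-induced gap}}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{App:Proof}.
\end{proof}

In the notation of \cite{wang}, $\bm{e}_k^t = \Re\{(\bm{e}_k^{\rm dl})^{t+1}\}$ and $\bm{u}^t = \Re\{(\bm{e}_m^{\rm ul})^{t+1}\} / K_m$.
Writing the squared norms as sums over the $D$ coordinates turns \eqref{eq:main} into \cite[Theorem 1]{wang} term by term.
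The endpoint $\eta = 1/L$, which is excluded there, is covered as well.

\subsection{Discussion on the Proof}

After \eqref{eq:update} is inserted in \eqref{eq:smooth}, the earlier arguments proceed in four steps.
They remove the cross terms $\langle \nabla F(\bm{w}^t), \bm{u}^t \rangle$ and $\langle \bm{g}^t, \bm{u}^t \rangle$.
They bring in $\bm{g}^t - \nabla F(\bm{w}^t)$, by repeated addition and subtraction in \cite{wang} or by polarization in \cite{upadhyay}.
They dispose of a leftover term with coefficient $1 - L\eta$, by Young's inequality in \cite{wang} or by its sign in \cite{upadhyay}.
Finally, when $K > 1$, they need Jensen's inequality over the devices.

In Appendix \ref{App:Proof}, the square is completed before the update is inserted.
Only one cross term then appears, and there is no leftover term.
The Jensen step, which the other arguments need in any case, takes one more point and thereby also accounts for the learning rate.
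The coefficients in \eqref{eq:main} are read off from its weights.

\begin{remark} \label{rem:same}
The proof uses \eqref{eq:convention} only through the scalar relation
\begin{align} \label{eq:orth}
\E\big[ \langle \nabla F(\bm{w}^t) - L \eta \, \bm{g}^t, \bm{u}^t \rangle \big] = 0.
\end{align}
The quantity $A_3$ in the appendix of \cite{wang} is $-\eta$ times this inner product, so \eqref{eq:orth} is the step $\E[A_3] = 0$ of that paper.
Our proof thus applies under any reading of the expectation for which the original proof is valid.
\end{remark}

\begin{remark} \label{rem:bias}
The averaging convention is an idealization when the first sum in \eqref{eq:u} does not vanish, because $\bm{s}_k^t$ is physically a function of $\bm{g}_k^t$.
If this dependence is kept, then \eqref{eq:orth} and \eqref{eq:main} can fail, even when all uplink symbols have zero mean and unit variance.
However, for arbitrary square-integrable errors, \eqref{eq:main} holds with the bracket in the error-induced gap replaced by
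\begin{align} \label{eq:bias}
\frac{1}{K} \sum_{k \in \mathcal{K}} \big( L \|\bm{e}_k^t\| + \|\bm{\mu}^t\| \big)^2 + L \eta \|\bm{u}^t - \bm{\mu}^t\|^2
\end{align}
where $\bm{\mu}^t$ is the left-hand side of \eqref{eq:convention}.
Both claims are proved in Appendix \ref{App:Extra}.
They agree with the known fact that a biased aggregate causes an error floor \cite{ajalloeian, cao}.
\end{remark}

\section{Conclusions} \label{Sec:Conc}

We have reproved the convergence theorem of \cite{wang} for multi-cell over-the-air FL, in its original setting and with its original constants.
Once smoothness is written as a difference of squares, a training round reduces to a convex combination plus an orthogonal uplink error.
Jensen's inequality for the former gives the descent and downlink terms, and the latter gives the uplink term.

\appendices

\section{Proof of Theorem \ref{thm:main}} \label{App:Proof}

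We may assume that all errors are square-integrable, since otherwise \eqref{eq:main} is trivial.
As the gradients are Lipschitz, the iterates are then square-integrable, and all expectations below are finite.

Put $\theta = L\eta \in (0, 1]$.
Fix $t$, and let $\bm{a} = \nabla F(\bm{w}^t)$ and $\bm{b}_k = \nabla F_k(\bm{w}^t) - \bm{g}_k^t$, so that $\|\bm{b}_k\| \le L \|\bm{e}_k^t\|$ by \eqref{eq:grad} and Assumption \ref{as:smooth}.
The update \eqref{eq:update} reads
\begin{align} \label{eq:key}
\bm{a} + L (\bm{w}^{t+1} - \bm{w}^t)
= \underbrace{(1 - \theta) \bm{a} + \frac{\theta}{K} \sum_{k \in \mathcal{K}} \bm{b}_k}_{\bm{x}} {} - \theta \bm{u}^t.
\end{align}
The right-hand side of \eqref{eq:smooth}, multiplied by $2L$, equals $\|\nabla F(\bm{w}) + L \bm{d}\|^2 - \|\nabla F(\bm{w})\|^2$.
Hence,
\begin{align} \label{eq:chain}
& 2L \, \E\big[ F(\bm{w}^{t+1}) - F(\bm{w}^t) \big]
\le \E\big[ \|\bm{x} - \theta \bm{u}^t\|^2 - \|\bm{a}\|^2 \big] \notag \\
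& \quad \overset{\diamondsuit_1}{=} \E\big[ \|\bm{x}\|^2 + \theta^2 \|\bm{u}^t\|^2 - \|\bm{a}\|^2 \big] \notag \\
& \quad \overset{\diamondsuit_2}{\le} \theta \, \E\Bigg[ \frac{1}{K} \sum_{k \in \mathcal{K}} \|\bm{b}_k\|^2 + \theta \|\bm{u}^t\|^2 - \|\bm{a}\|^2 \Bigg]
\end{align}
where $\diamondsuit_1$ holds by \eqref{eq:convention}, since $\bm{x}$ is a function of $\bm{w}^t$ and $\{\bm{e}_k^t\}$, and $\diamondsuit_2$ is Jensen's inequality $\|\bm{x}\|^2 \le (1 - \theta) \|\bm{a}\|^2 + \frac{\theta}{K} \sum_{k} \|\bm{b}_k\|^2$.

Sum \eqref{eq:chain} over $t = 0, \dots, T-1$.
The left-hand side telescopes and is at least $-2L (F(\bm{w}^0) - F(\bm{w}^\star))$ by Assumption \ref{as:lower}.
Inserting $\|\bm{b}_k\| \le L \|\bm{e}_k^t\|$ and dividing by $\theta T$ gives \eqref{eq:main}. \hfill $\square$

\section{Proof of the Claims in Remark \ref{rem:bias}} \label{App:Extra}

\subsection{Bound Without the Convention}

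In Appendix \ref{App:Proof}, replace $\bm{b}_k$ by $\bm{b}_k - \bm{\mu}^t$ and $\bm{u}^t$ by $\bm{u}^t - \bm{\mu}^t$.
The right-hand side of \eqref{eq:key} does not change.
The new $\bm{x}$ is still a function of $\bm{w}^t$ and $\{\bm{e}_k^t\}$, and $\bm{u}^t - \bm{\mu}^t$ satisfies \eqref{eq:convention} by the definition of $\bm{\mu}^t$.
Thus, \eqref{eq:chain} holds for the new vectors, and $\|\bm{b}_k - \bm{\mu}^t\| \le L \|\bm{e}_k^t\| + \|\bm{\mu}^t\|$ gives \eqref{eq:bias}.

\subsection{Failure of the Original Bound Without the Convention}

Take one cell with one device, an error-free downlink, and $D = 2$.
Let $\bm{q} = [1, -1]^{\sf T} / \sqrt{2}$ and $F(\bm{w}) = \frac{1}{2} \langle \bm{q}, \bm{w} \rangle^2$, so that $L = 1$.
Choose $\bm{w}^0 = \bm{q}$, $\eta = 1/2$, and $T = 8$.
With $y_t = \langle \bm{q}, \bm{w}^t \rangle$, we have $\bm{g}^t = y_t \bm{q}$, $\bar{g}^t = 0$, and $\upsilon^t = |y_t| / \sqrt{2}$.

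Let $h^t = p^t = 1$, let the noise be independent across rounds with $\sigma^2 = 62$, and set $\sqrt{c^t} = 32 / \upsilon^t$.
This is the optimal receive normalizing factor of \cite{wang} for these values.
Then \eqref{eq:u} becomes
\begin{align}
\bm{u}^t = -\frac{31}{32} \, y_t \bm{q} + \frac{|y_t|}{32 \sqrt{2}} \, \Re\{\bm{z}^t\}.
\end{align}
Given $y_t \ne 0$, the variable $y_{t+1}$ is a nondegenerate Gaussian, so the normalization is defined almost surely.
Since $\E[\|\Re\{\bm{z}^t\}\|^2] = 62$, we obtain
\begin{align}
\E\big[ \|\bm{u}^t\|^2 \big] = \frac{31}{32} \, \E[y_t^2], \qquad \E[y_{t+1}] = \frac{63}{64} \, \E[y_t].
\end{align}
Let $G = \frac{1}{8} \sum_{t=0}^{7} \E[y_t^2]$, which is the left-hand side of \eqref{eq:main}.
By the first identity, \eqref{eq:main} would give $G \le \frac{1}{4} + \frac{31}{64} G$, and hence $G < \frac{1}{2}$.
By the second, $\E[y_t^2] \ge (\E[y_t])^2 = (63/64)^{2t} \ge 1 - \frac{14}{64} > \frac{1}{2}$ for all $t \le 7$, a contradiction.

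Finally, draw $\bm{w}^0$ uniformly from $\{\bm{q}, -\bm{q}\}$.
By symmetry, no term of \eqref{eq:main} changes, while every entry of $\bm{s}^t = {\rm sign}(y_t) [1, -1]^{\sf T}$ now has zero mean and unit variance. \hfill $\square$

\end{document}
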